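# Sharp lower bounds on the upper restricted isometry constant under extreme undersampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the upper restricted isometry constant (RIC) of order $k$ of real $n\times N$ matrices when $k/n\to\rho\in(0,1)$ is fixed and $n/N\to\delta$ is small. With $\ell=\log(1/(\delta\rho))$, Bah and Tanner bounded this constant for Gaussian matrices by $2\rho\ell+(1+\rho)\log\ell+O(1)$. We determine how far their formula can be improved. Every sequence of matrices with unit-norm columns has upper RIC asymptotically at least $2\rho\ell+(1-\rho)\log\ell-O(\log\log\ell)$. For Gaussian matrices the upper RIC is $2\rho\ell+(1-\rho)\log\ell+2\rho\log\log\ell$ plus an explicit constant, up to an error that vanishes with $\delta$. Thus the coefficient $1+\rho$ can be lowered to $1-\rho$, and no choice of unit-norm columns lowers it further. As a consequence, the largest ratio $N/n$ compatible with a large upper RIC $u$ is determined up to a power of $\log u$.*

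## 1. Introduction

Guarantees for sparse recovery and for sparse principal component analysis depend on how much a matrix can stretch a vector with few nonzeros. Let $A$ be a real $n\times N$ matrix with columns $a_1,\dots,a_N$, and let $A_K$ be the submatrix of columns indexed by $K$. The upper restricted isometry constant (RIC) [4, 7] is
$$
U(k,n,N;A):=\max_{|K|=k}\|A_K\|^2-1,
$$
where $\|\cdot\|$ denotes the spectral norm of a matrix and the Euclidean norm of a vector. We call $A$ Gaussian if its entries are independent $\mathcal N(0,1/n)$. Throughout, we work in the limit
$$
n\to\infty,\qquad k/n\to\rho\in(0,1),\qquad n/N\to\delta\in(0,1), \tag{1}
$$
and write $\ell:=\log(1/(\delta\rho))$, the limit of $\log(N/k)$.

Upper bounds for Gaussian matrices in the limit (1) were obtained from union bounds in [2, 4, 7] and from Gaussian comparison by Stojnic [15]. A non-rigorous replica calculation appears in [14]. The sharper of these bounds are defined implicitly. Bah and Tanner [1] derived explicit formulae in three extreme regimes, one of which is $\rho$ fixed and $\delta\ll1$.

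**Theorem 1 (Gaussian upper bound [1, Theorem 3]).** *Fix $\rho\in(0,1)$, $c>1$ and $\epsilon>0$, and let*
$$
\widetilde{\mathcal U}^{\delta}(\delta,\rho)=\rho\log\frac1{\delta^2\rho^3}+(1+\rho)\log\Big[c\log\frac1{\delta^2\rho^3}\Big]+3\rho .
$$
*For all sufficiently small $\delta$ and Gaussian $A$, in the limit (1), $\mathrm{Prob}\big(U(k,n,N;A)<\widetilde{\mathcal U}^{\delta}(\delta,\rho)+\epsilon\big)\to1$ exponentially in $n$.*

It is shown in [1] that the two growing terms of this formula are the best that the underlying union bound can give. That leaves open whether they describe the true Gaussian RIC, and whether some other matrix does better. We answer both questions.

Known lower bounds are too coarse for this purpose. For Gaussian matrices, Li, Xu and Gu [13] match the upper bounds up to constant factors. Sharp asymptotics are known in ranges where $k=o(n/\log N)$ [6, 12], and for fixed $k$ with $n$ of order $\log N$ [9]. For arbitrary matrices, Gelfand width arguments show that small RICs require $n$ to be at least of order $k\log(N/k)$, without a sharp constant [10]. Testing unit-norm columns against a single Gaussian vector gives the elementary bound $2\rho\ell-\rho\log\ell-O(1)$. We know of no stronger bound for arbitrary matrices in this regime.

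Our first theorem gains a further $\log\ell$. It assumes no randomness, incoherence or tightness.

**Theorem 2 (Lower bound for all matrices: $\delta\ll1$).** *For each $\rho\in(0,1)$ there are $C,\delta_0>0$ with the following property. If $\delta<\delta_0$, then every sequence of real matrices $A$ with unit-norm columns satisfies, in the limit (1),*
$$
\liminf_{n\to\infty}U(k,n,N;A)\ \ge\ 2\rho\ell+(1-\rho)\log\ell-3\log\log\ell-C .
$$

Our second theorem shows that Gaussian matrices attain the first two terms. It determines their upper RIC up to an arbitrarily small additive error, and reveals a term that is triply logarithmic in $1/\delta$.

**Theorem 3 (The Gaussian upper RIC: $\delta\ll1$).** *Let*
$$
\mathcal U^{G}(\delta,\rho)=2\rho\ell+(1-\rho)\log\ell+2\rho\log\log\ell+\log(2\rho)+4\rho-\rho\log(4\pi\rho^2).
$$
*Fix $\rho\in(0,1)$ and $\epsilon>0$. There is a $\delta_0>0$ such that for $\delta<\delta_0$ and Gaussian $A$, in the limit (1),*
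$$
\mathrm{Prob}\big(|U(k,n,N;A)-\mathcal U^{G}(\delta,\rho)|<\epsilon\big)\to1
$$
*exponentially in $n$.*

Together the theorems give the first two terms of the smallest possible upper RIC.

**Corollary 4 (The optimal upper RIC as $\delta\to0$).** *Let $\mathcal U^{\rm opt}(\delta,\rho)$ be the infimum of $\liminf_n U(k,n,N;A)$ over sequences of real matrices with unit-norm columns satisfying (1). For fixed $\rho\in(0,1)$, as $\delta\to0$,*
$$
\mathcal U^{\rm opt}(\delta,\rho)=2\rho\ell+(1-\rho)\log\ell+O(\log\log\ell).
$$

We do not treat the lower RIC or the other two regimes of [1]. The sharpness of the results is discussed in Section 2, and Theorems 2 and 3 are proved in Section 3.

### 1.1 Limits on undersampling

When designing a sensing matrix one may prescribe the RIC and ask how many columns are possible. Fix $\rho$. Let $\mathcal D(u)$ be the supremum of $1/\delta$ over all sequences of real matrices with unit-norm columns that satisfy (1) and $\limsup_n U(k,n,N;A)\le u$.

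**Corollary 5.** *For each $\rho\in(0,1)$ there are $c_1,c_2>0$ such that, for all sufficiently large $u$,*
$$
\frac{c_1}{\log u}\ \le\ \frac{\mathcal D(u)}{e^{u/(2\rho)}\,u^{-(1-\rho)/(2\rho)}}\ \le\ c_2(\log u)^{3/(2\rho)} .
$$

Theorem 1 certifies a ratio $N/n$ of order $e^{u/(2\rho)}u^{-(1+\rho)/(2\rho)}$. The optimum is therefore larger by a factor $u$, up to powers of $\log u$.

## 2. Sharpness of the main results

Sections 2.1 and 2.2 compare the formulae and describe informally where their terms come from. Section 2.3 proves the corollaries.

### 2.1 Theorem 2: arbitrary matrices

The formulae in Theorems 2 and 3 differ by $(3+2\rho)\log\log\ell+O(1)$. This bounds what any design can gain over a Gaussian matrix. We do not know whether a gain of order $\log\log\ell$ is possible.

The elementary bound chooses a test vector and then selects $k$ columns. We instead select columns in about $\ell/(\log\ell)^3$ small batches, and move the test vector towards each batch as it is chosen. The $r$th batch contributes a net gain of about $1/r$, and the harmonic sum supplies the extra $\log\ell$.

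For an arbitrary matrix, these moves might destroy the Gaussian tails on which later selections rely. We prevent this by giving each move mean zero and covariance proportional to the identity. The key observation, Lemma 6, is that this costs little: if the RIC is small, the columns most correlated with the test vector are necessarily nearly isotropic. Random steps with controlled covariance are familiar from discrepancy theory and rounding [3], and Subag [16] builds near-maximisers of spin glass energies from orthogonal increments.

### 2.2 Theorem 3: Gaussian matrices

Since $\log(1/(\delta^2\rho^3))=2\ell+\log(1/\rho)$,
$$
\widetilde{\mathcal U}^{\delta}(\delta,\rho)-\mathcal U^G(\delta,\rho)=2\rho\log\frac{\ell}{\log\ell}+O(1).
$$
The excess in Theorem 1 is thus unbounded as $\delta\to0$. These statements are asymptotic, and we make no claim about accuracy at moderate $\delta$.

The union bound counts submatrices whose leading right singular vector is a typical point of the sphere. The maximising submatrix, however, consists of the $k$ columns most correlated with its leading left singular vector. This makes the entries of its right singular vector nearly equal in magnitude. Their relative spread is of order $(\log\ell)/\ell$, which accounts for the difference above.

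For the upper estimate we use a truncated exponential moment of the kind found in Stojnic's variational bound [15]. The matching lower estimate uses a second moment restricted on every subset of columns; constraints on all subsets also appear, for fixed $k$, in [9]. We boost the resulting probability by concentration, following Frieze [11].

### 2.3 Proof of Corollaries 4 and 5

*Proof.* In the limit (1), the column norms of a Gaussian matrix converge to one uniformly, in probability. Normalising the columns therefore changes $U$ by a quantity that tends to zero in probability. By Theorem 3, for small $\delta$ there is a sequence with unit-norm columns and $\limsup_n U\le\mathcal U^G(\delta,\rho)+1$. Together with Theorem 2 this proves Corollary 4.

The same sequence has $\limsup_n U\le u$ if
$$
2\rho\ell=u-(1-\rho)\log u-2\rho\log\log u-C'
$$
with $C'=C'(\rho)$ large. Conversely, Theorem 2 and $\limsup_n U\le u$ force
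$$
2\rho\ell\le u-(1-\rho)\log u+3\log\log u+O(1).
$$
Since $1/\delta=\rho e^{\ell}$, Corollary 5 follows. ∎

## 3. Proofs of Theorems 2 and 3

We fix $\rho$, take $\ell$ large, and then let $n\to\infty$. We use the following notation.

- Constants in $O(\cdot)$ depend only on $\rho$. Those in $O_\delta(\cdot)$ may also depend on $\delta$.
- $o_n(1)$ tends to zero as $n\to\infty$ with $\delta$ fixed, in probability if it is random.
- $o_\ell(1)$ is bounded, for large $n$, by a function of $\ell$ that tends to zero as $\ell\to\infty$.

Let $G$ be a standard normal variable and let $\Lambda:=1+U(k,n,N;A)$. Then
$$
\sum_{i\in K}\langle a_i,y\rangle^2\le\Lambda\|y\|^2\qquad\text{for all } |K|\le k,\ y\in\mathbb R^n. \tag{2}
$$

We use three standard facts.

**(F1)** A convex $L$-Lipschitz function of independent variables, each of which is $[0,1]$-valued or standard normal, has variance at most $2L^2$. This combines the convex and Gaussian Poincaré inequalities [5, Chapter 3].

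**(F2)** An $L$-Lipschitz function of independent standard normals exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$. The same bound holds for the lower tail [5, Chapter 5].

**(F3)** An $n\times j$ matrix with independent $\mathcal N(0,1/n)$ entries has norm above $1+\sqrt{j/n}+x$ with probability at most $e^{-nx^2/2}$ [8].

### 3.1 Theorem 2

The bound is immediate when $\Lambda>2\rho\ell+\log\ell$, so we restrict to the subsequence on which $\Lambda\le2\rho\ell+\log\ell$. Put $\tau^2=2\ell+(2/\rho)\log\ell$, so that $n\Lambda/k\le\tau^2$ for large $n$. Splitting a set of columns into blocks of size at most $k$, and applying (2) and Cauchy–Schwarz, gives
$$
\|A\|=O_\delta(1),\qquad \sum_{i\in J}|\langle a_i,y\rangle|\le(|J|+k)\,\tau\,\frac{\|y\|}{\sqrt n}\quad\text{for all }J,\ y. \tag{3}
$$

Define $z(q)$ by $\mathrm{Prob}(|G|>z(q))=q$. As $q\to0$,
$$
z(q)^2=2\log(1/q)-\log\log(1/q)+O(1).
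$$
Set
$$
b=(\log\ell)^3,\qquad M=\lceil e^bk\rceil,\qquad R=\lfloor\ell/b\rfloor,\qquad \theta=\tau^2e^{-b},
$$
$$
t=z(2e^{-\ell}),\qquad \mu=4/t^2,\qquad h=\sqrt{1-\theta}\;z(2Re^{b-\ell})-1/\ell .
$$
These parameters satisfy
$$
t^2=2\ell-\log\ell+O(1),\quad h^2=2\ell-2b+O(\log\ell),\quad \theta=O(\ell^{-2}),\quad \mu R=O(1/b). \tag{4}
$$

For a set $E$ of $M$ column indices define
$$
\Sigma_E=\frac nM\sum_{i\in E}a_ia_i^T,\qquad \eta(E)=\frac1n\operatorname{tr}(\Sigma_E-I)_+ ,
$$
where $(\cdot)_+$ is the positive part. Since $\operatorname{tr}\Sigma_E=n$, we have $0\le\eta(E)\le1$.

#### 3.1.1 Highly correlated columns are nearly isotropic

**Lemma 6.** *For all large $n$ the following holds. If $|E|=M$ and some $v\ne0$ satisfies*
$$
\frac1M\sum_{i\in E}|\langle a_i,v\rangle|\ge h\,\frac{\|v\|}{\sqrt n},
$$
*then $\eta(E)=O(1/\log\ell)$.*

*Proof.* Scale $v$ so that $\|v\|^2=n$. Write $\eta=\eta(E)$, and let $x_i\in\{\pm1\}$ be the sign of $\langle a_i,v\rangle$. Let $P$ be the spectral projection of $\Sigma_E$ for the eigenvalues above one, and let $d=\operatorname{tr}P/n$. The average of $\|Pa_i\|^2$ over $E$ is $\operatorname{tr}(P\Sigma_E)/n=d+\eta$.

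Let $g$ be a centred Gaussian vector with covariance $(I+\eta P)/(1+\eta d)$, so that $\mathbb E\|g\|^2=n$. Let $\varsigma_i$ be the standard deviation of $\langle a_i,g\rangle$, and let $\bar\varsigma$ be its average over $E$. For $s\ge0$ we have $1+s/2-s^2/8\le\sqrt{1+s}\le1+s/2$. Hence
$$
\bar\varsigma\ \ge\ \frac{1+\eta(d+\eta)/2-\eta^2/8}{1+\eta d/2}\ \ge\ 1+\frac{\eta^2}4 . \tag{5}
$$

Choose $u$ with $\mathrm{Prob}(G\ge u)=\ell e^{-b}$, so that $u^2=2b+O(\log\ell)$. Put
$$
J=\{i\in E:\ x_i\langle a_i,g\rangle\ge u\varsigma_i\},\qquad y=hv+\bar\varsigma u g,\qquad \Delta^2=h^2+\bar\varsigma^2u^2 .
$$
Each $i\in E$ belongs to $J$ with probability $\ell e^{-b}$. Thus $\mathbb E|J|\ge\ell k$ and
$$
\mathbb E\sum_{i\in J}x_i\langle a_i,y\rangle\ \ge\ \ell e^{-b}\sum_{i\in E}\big(h|\langle a_i,v\rangle|+\bar\varsigma u^2\varsigma_i\big)\ \ge\ \Delta^2\,\mathbb E|J| .
$$

The variable $\|y\|^2/n$ has mean $\Delta^2$ and variance $O_\delta(1/n)$, and $|J|\le N$. By (3), the left side above is therefore at most $\tau\Delta(\mathbb E|J|+k)+n\,o_n(1)$, uniformly in $E$ and $v$. It follows that
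$$
\Delta\le\tau(1+1/\ell)+o_n(1).
$$
By (4), $\bar\varsigma^2u^2\le2b+O(\log\ell)$, so $\bar\varsigma^2\le1+O((\log\ell)^{-2})$. The lemma follows from (5). ∎

#### 3.1.2 An isotropic step towards a random batch

**Lemma 7.** *Let $|E|=M$, fix signs $(x_i)_{i\in E}$, and put $p=\mu n/M$. There is a random pair $(J,w)$, with $J\subset E$ and $w\in\mathbb R^n$, for which the following hold with $S=\sum_{i\in J}x_ia_i$.*

*(i) We have $|J|/n=\mu+o_n(1)$, $\|w\|^2/n=1+o_n(1)$, and*
$$
\frac{\langle S,w\rangle}n\ge\sqrt{\mu(1-p)}\,(1-\eta(E))-o_n(1).
$$

*(ii) For deterministic $y$ with $\|y\|^2=O_\delta(n)$,*
$$
\frac{\langle w,y\rangle}n=o_n(1),\qquad \frac{\langle S,y\rangle}n=\frac\mu M\sum_{i\in E}x_i\langle a_i,y\rangle+o_n(1).
$$

*(iii) For a deterministic vector $y$ and index set $\mathcal I$, a fixed $\sigma>0$, and a convex 1-Lipschitz function $f$,*
$$
\frac1n\sum_{i\in\mathcal I}f(\langle a_i,y+\sigma w\rangle)\ \ge\ \frac1n\sum_{i\in\mathcal I}\mathbb E f\big(\langle a_i,y\rangle+\sigma\sqrt{1-\theta}\,G\big)-o_n(1).
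$$

*The convergence in probability is uniform in the choice of $E$, the signs, $y$ and $\mathcal I$.*

*Proof.* Write $\Sigma=\Sigma_E$. Let $(\chi_i)_{i\in E}$ be independent Bernoulli variables with mean $p$, and let $J=\{i:\chi_i=1\}$. The vector
$$
\xi=\frac{S-\mathbb ES}{\sqrt{\mu(1-p)}}
$$
has mean zero and covariance $\Sigma$. Define $Q=\max(\Sigma,I)^{-1/2}$ by spectral calculus. Then $\|Q\|\le1$ and $Q\Sigma Q=\min(\Sigma,I)$. With an independent $\zeta\sim\mathcal N(0,I)$, set
$$
w=Q\xi+(I-\Sigma)_+^{1/2}\zeta .
$$
Then $\mathbb Ew=0$ and $\mathbb Eww^T=I$. Moreover,
$$
\frac{\mathbb E\langle S,w\rangle}{\sqrt{\mu(1-p)}}=\operatorname{tr}(Q\Sigma)\ge\operatorname{tr}\min(\Sigma,I)=(1-\eta(E))n .
$$
So (i) and (ii) hold in expectation.

Each of $|J|$, $\|w\|^2$, $\langle S,w\rangle$, $\langle w,y\rangle$ and $\langle S,y\rangle$ is a polynomial of degree at most two in the independent centred variables $\chi_i-p$ and $\zeta_j$. By (3), its linear part has squared norm $O_\delta(n)$, and its quadratic part has spectral norm $O_\delta(1)$. Its variance is therefore $O_\delta(n)$. Chebyshev's inequality proves (i) and (ii).

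For (iii), fix $i$ and expand
$$
\langle a_i,Q\xi\rangle=\sum_{j\in E}c_j(\chi_j-p),\qquad c_j=\frac{x_j\langle Qa_i,a_j\rangle}{\sqrt{\mu(1-p)}} .
$$
Apply (2) to the vector $Qa_i$. The $k$ terms with the largest $|c_j|$ have total variance at most $p\Lambda/\mu=n\Lambda/M\le\theta$. Every other coefficient satisfies
$$
c_j^2\le\frac{\Lambda}{k\mu(1-p)}=O_\delta(1/n).
$$

By Jensen's inequality, deleting those $k$ independent centred terms cannot increase $\mathbb Ef(\langle a_i,y+\sigma w\rangle)$. What remains of $\langle a_i,w\rangle$ is a Gaussian plus a sum of uniformly small independent terms, with total variance in $[1-\theta,1]$. By Lindeberg's theorem and the bounded second moments, its Wasserstein-1 distance from the centred Gaussian of the same variance tends to zero uniformly. The Gaussian expectation of a convex function increases with the variance, so (iii) holds in expectation.

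Finally, by (3), the left side of (iii) is a convex function of $(\chi,\zeta)$ with Lipschitz constant $O_\delta(n^{-1/2})$. Fact (F1) completes the proof. ∎

#### 3.1.3 The lower bound

*Proof of Theorem 2.*

**Part 1: the construction.** Fix disjoint sets of column indices $\mathcal I_0,\mathcal I_1,\dots,\mathcal I_R$, with $|\mathcal I_0|=\lfloor N/2\rfloor$ and $|\mathcal I_r|=\lfloor N/(2R)\rfloor$ for $r\ge1$. Let
$$
\sigma_r=\frac1{2r},\qquad s_r=1-\sum_{q=r+1}^R\sigma_q^2 ,
$$
so that $1/2<s_0<\dots<s_R=1$. Start from $v_0\sim\mathcal N(0,s_0I)$. For $r=1,\dots,R$, do the following.

1. Let $E_r$ consist of the $M$ indices in $\mathcal I_r$ with the largest $|\langle a_i,v_{r-1}\rangle|$. For $i\in E_r$, let $x_i$ be the sign of $\langle a_i,v_{r-1}\rangle$.
2. Conditionally on the past, draw $(J_r,w_r)$ from Lemma 7 applied to $E_r$, and put $S_r=\sum_{i\in J_r}x_ia_i$.
3. Set $v_r=v_{r-1}+\sigma_rw_r$.

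The number of steps does not depend on $n$. Parts (i) and (ii) of Lemma 7 give $\|v_r\|^2/n=s_r+o_n(1)$.

We claim that for each $r$, each group $\mathcal I$ above, and each convex 1-Lipschitz $f$,
$$
\frac1{|\mathcal I|}\sum_{i\in\mathcal I}f(\langle a_i,v_r\rangle)\ \ge\ \mathbb Ef\big(\sqrt{(1-\theta)s_r}\,G\big)-o_n(1). \tag{6}
$$
For $r=0$, the left side has mean $\mathbb Ef(\sqrt{s_0}\,G)$ and concentrates by (3) and (F1). For the induction step, apply Lemma 7(iii) conditionally on the past. Then apply (6) at step $r-1$ to the convex 1-Lipschitz function $s\mapsto\mathbb Ef(s+\sigma_r\sqrt{1-\theta}\,G)$.

The average of the $j$ largest among nonnegative numbers $y_i$ equals
$$
\min_{u\ge0}\Big\{u+\frac1j\sum_i(y_i-u)_+\Big\}.
$$
Suppose $j/|\mathcal I|\to q\in(0,1)$, and put $z_*=\sqrt{(1-\theta)s_r}\,z(q)$. Apply (6) to $f(s)=(|s|-u)_+$, whose Gaussian expectation is at least $q(z_*-u)$. Values $u\ge z_*$ need no argument, and the interval $[0,z_*]$ is handled by a finite net. We obtain
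$$
\text{the average of the $j$ largest }|\langle a_i,v_r\rangle|,\ i\in\mathcal I,\ \text{ is at least }\sqrt{(1-\theta)s_r}\,z(q)-o_n(1). \tag{7}
$$

Since $M/|\mathcal I_r|\to2Re^{b-\ell}$, it follows that
$$
\frac1M\sum_{i\in E_r}|\langle a_i,v_{r-1}\rangle|\ge(h+1/\ell)\sqrt{s_{r-1}}-o_n(1).
$$
Thus, with probability tending to one, Lemma 6 gives $\eta(E_r)=O(1/\log\ell)$ for every $r$.

For $q>r$, Lemma 7(ii) at step $q$ gives $\langle S_r,w_q\rangle/n=o_n(1)$. Using Lemma 7(i) and (ii) at step $r$, together with $p=O(1/\ell)$, we conclude that
$$
\frac{\langle S_r,v_R\rangle}n\ \ge\ \mu h\sqrt{s_{r-1}}+\big(1-O(1/\log\ell)\big)\sqrt\mu\,\sigma_r-o_n(1). \tag{8}
$$

To complete the support, let $k_0=k-\sum_{r\ge1}|J_r|=(\rho-\mu R+o_n(1))n$. Let $J_0$ consist of the $k_0$ indices in $\mathcal I_0$ with the largest $|\langle a_i,v_R\rangle|$, and let $S_0$ be the sum of these columns with the matching signs. Since $k_0\le k$ and $k/|\mathcal I_0|\to2e^{-\ell}$, (7) gives
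$$
\frac{\langle S_0,v_R\rangle}n\ \ge\ (\rho-\mu R)\sqrt{1-\theta}\;t-o_n(1). \tag{9}
$$

**Part 2: summing the gains.** Let $\gamma=\sum_{r=1}^R1/r$, so that $\log(\ell/b)\le\gamma\le1+\log\ell$. The definitions give
$$
\sqrt\mu\sum_{r=1}^R\sigma_r=\frac\gamma t,\qquad \sum_{r=1}^R(1-s_{r-1})=\frac\gamma4,\qquad 1-s_{r-1}\le\frac1{2r}.
$$
Because $\sqrt{1-s}\ge1-s/2-s^2/2$ on $[0,1]$, we have $\sum_r\sqrt{s_{r-1}}\ge R-\gamma/8-1$. By (4), $h=t-O(b/t)$ and $\mu Rb=O(1)$. Therefore
$$
\mu h\sum_{r=1}^R\sqrt{s_{r-1}}\ \ge\ \mu Rt-\frac{\gamma}{2t}-O(1/t).
$$

The vector $S_0+\dots+S_R$ is a signed sum of $k$ distinct columns, so its norm is at most $\sqrt{k\Lambda}$. Also $\|v_R\|^2/n=1+o_n(1)$. Summing (8) over $r$ and adding (9) yields
$$
\sqrt{\rho\Lambda}\ \ge\ \rho t+\frac{\gamma-O(1)}{2t}-o_n(1).
$$
Since $\Lambda$ is deterministic, squaring gives
$$
\liminf_{n\to\infty}\Lambda\ \ge\ \rho t^2+\gamma-O(1)\ \ge\ 2\rho\ell+(1-\rho)\log\ell-3\log\log\ell-O(1).\qquad∎
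$$

### 3.2 Theorem 3

Now $A$ is Gaussian, and the parameters of Section 3.1 are no longer in use. It suffices to prove the theorem with $3\epsilon$ in place of $\epsilon$, for fixed $\epsilon\in(0,1)$.

Let $\nu$ be the uniform probability measure on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Set
$$
\phi(x)=x-1-\log x,\qquad m=\frac{\log(2\rho\ell)+4\rho-\epsilon}{\rho},\qquad \beta=\frac12-\frac1m .
$$
Define $T>0$ by
$$
e^{-\ell}=\mathbb E\big[e^{\beta(G^2-T)}\mathbf 1_{G^2>T}\big]=\frac{e^{-T/2}}{\sqrt{2\pi}}\int_0^\infty\frac{e^{-y/m}}{\sqrt{T+y}}\,dy. \tag{10}
$$
The right side decreases continuously from $\sqrt{m/2}$ to zero, so $T$ is well defined. The integral equals $mT^{-1/2}(1+O(m/T))$, which gives
$$
T=2\ell-\log(4\pi\ell)+2\log m+o_\ell(1).
$$
Consequently
$$
\lambda_*:=\rho T+\rho m+1=1+\mathcal U^G(\delta,\rho)-\epsilon+o_\ell(1). \tag{11}
$$

Both halves of the proof use the following computation. If $\alpha=1-o_\ell(1)$ and $\lambda=\rho\alpha T+\rho m+1+a$ with $a=O(1)$, then
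$$
\begin{aligned}
\tfrac12\phi(2\beta\lambda)-\beta\rho\alpha T&=\beta(\rho m+1+a)-\tfrac12-\tfrac12\log(2\rho\ell)+o_\ell(1)\\
&=\rho+\tfrac12(a-\epsilon)+o_\ell(1).
\end{aligned} \tag{12}
$$

#### 3.2.1 The upper bound

*Proof.* Let
$$
Y=\int\exp\Big(\beta\sum_{i=1}^N(\langle a_i,v\rangle^2-T)_+\Big)\,d\nu(v).
$$
For fixed $v$ on the sphere, the $\langle a_i,v\rangle$ are independent standard normals. By (10),
$$
\mathbb EY\le(1+e^{-\ell})^N\le e^{n(\rho+o_n(1))}.
$$

Let $\lambda=\lambda_*+2\epsilon$, and suppose that $\|A_K\|^2\ge\lambda$ for some $|K|=k$. If $u$ is a leading unit left singular vector of $A_K$, then
$$
\sum_{i}(\langle a_i,v\rangle^2-T)_+\ \ge\ \|A_K^Tv\|^2-kT\ \ge\ \lambda\langle u,v\rangle^2-kT .
$$
Under $\nu$, the variable $\langle u,v\rangle/\sqrt n$ has density proportional to $(1-x^2)^{(n-3)/2}$. Since $2\beta\lambda>1$, Laplace's method gives
$$
\frac1n\log\int e^{\beta\lambda\langle u,v\rangle^2}d\nu(v)\ \to\ \max_{|x|<1}\Big\{\beta\lambda x^2+\tfrac12\log(1-x^2)\Big\}=\tfrac12\phi(2\beta\lambda).
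$$
Markov's inequality and (12), with $\alpha=1$ and $a=2\epsilon$, now yield
$$
\frac1n\log\mathrm{Prob}(\Lambda\ge\lambda_*+2\epsilon)\le-\frac\epsilon2+o_\ell(1)+o_n(1).
$$
By (11), this proves the upper bound. ∎

#### 3.2.2 A planted submatrix

Let $\psi(x)=e^{\ell+\beta(x^2-T)}\mathbf 1_{x^2>T}$, so that $\mathbb E\psi(G)=1$ by (10). For a matrix $B$ with any number of columns $b_i\in\mathbb R^n$, define
$$
Z(B)=\int\prod_i\psi(\langle b_i,v\rangle)\,d\nu(v).
$$
The *planted law* on $n\times k$ matrices has density $Z$ with respect to the Gaussian law. Let $\pi_j$ be the probability that two independent uniform $k$-subsets of $\{1,\dots,N\}$ share exactly $j$ elements.

**Lemma 8.** *Let $\mathcal G$ be the set of $n\times k$ matrices $B$ satisfying*
$$
\|B\|^2\ge\lambda_*-\epsilon\qquad\text{and}\qquad \pi_{|J|}Z(B_J)\le e^{2n/\ell^2}\ \text{ for all }J\subset\{1,\dots,k\}.
$$
*If $\ell$ is sufficiently large, the planted probability of $\mathcal G$ tends to one.*

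*Proof.*

**Part 1: typical properties.** To sample the planted law, draw $v\sim\nu$ and tilt the component of each column along $v$ by $\psi$. This gives
$$
B=\frac{vg^T}n+W,\qquad B_J^TB_J=\frac{g_Jg_J^T}n+W_J^TW_J. \tag{13}
$$
Here the $g_i$ are independent, and $W$ is the projection onto $v^\perp$ of a Gaussian matrix independent of $(v,g)$.

The excesses $y_i=g_i^2-T$ have density proportional to $(T+y)^{-1/2}e^{-y/m}$ on $(0,\infty)$. They are stochastically dominated by exponentials of mean $m$, and their mean is $m(1+O(m/T))=m-o_\ell(1)$.

Write $\alpha=|J|/k$ and $\omega(\alpha)=\alpha\log(e/\alpha)\le1$. The Shannon entropy
$$
\mathrm H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)
$$
satisfies $\omega(\alpha)-\alpha^2\le\mathrm H(\alpha)\le\omega(\alpha)$. With probability tending to one, the following hold simultaneously for all $J$, with uniform error terms:
$$
\rho\alpha T-o_n(1)\le\|g_J\|^2/n\le\rho\alpha T+\rho m\,\omega(\alpha)+o_n(1), \tag{14}
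$$
$$
\|W\|\le2,\qquad\|W_J\|\le1+(1+\sqrt2)\sqrt{\omega(\alpha)}+o_n(1), \tag{15}
$$
$$
\|g\|^2/n=\rho T+\rho m-o_\ell(1)+o_n(1),\qquad \|Wg\|/\|g\|=1+o_n(1). \tag{16}
$$
For (14), the sum of the largest $\alpha k$ of $k$ independent exponentials of mean $m$, divided by $k$, converges uniformly in $\alpha$ to $\int_0^\alpha m\log(1/s)\,ds=m\,\omega(\alpha)$. For (15), use (F3), $\rho<1$, and a union bound over the at most $e^{k\mathrm H(\alpha)}$ sets of each size. Statement (16) is the law of large numbers.

Testing (13) on $g/\|g\|$ gives $\|B\|^2\ge\lambda_*-o_\ell(1)-o_n(1)$. This is the first requirement of $\mathcal G$.

**Part 2: reduction to spectral norms.** For $j=|J|$ we have $\pi_j\le\binom kj^2/\binom Nj$ and
$$
\log\binom Nj\ge N\mathrm H(j/N)-\log(N+1)\ge j\Big(\log\frac Nk+1\Big)-\frac{k^2}N-\log(N+1).
$$
Define
$$
\Theta_J=\frac1n\log\int e^{\beta\|B_J^Tv'\|^2}d\nu(v'),\qquad F_J=\Theta_J-\beta\rho\alpha T+2\rho\mathrm H(\alpha)-\rho\alpha .
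$$
Dropping the indicator in $\psi$ gives
$$
\frac1n\log\big(\pi_jZ(B_J)\big)\le F_J+e^{-\ell}+o_n(1).
$$
It therefore suffices to prove $F_J\le\ell^{-2}+o_n(1)$ uniformly in $J$. The empty set has $F_J=0$.

Let $\zeta\sim\mathcal N(0,I_n)$, and let $\kappa\ge1$ satisfy $\kappa>2\beta\|B_J\|^2$. The length and direction of $\zeta$ are independent, so
$$
\det\Big(I-\frac{2\beta}\kappa B_J^TB_J\Big)^{-1/2}=\mathbb E_\zeta\, e^{\beta\|B_J^T\zeta\|^2/\kappa}\ \ge\ \mathrm{Prob}(\|\zeta\|^2\ge\kappa n)\,e^{n\Theta_J}.
$$
The probability on the right is $e^{-n(\phi(\kappa)/2+o_n(1))}$, uniformly for bounded $\kappa\ge1$.

Suppose $\|B_J\|^2\le\lambda+o_n(1)$ with $1\le\lambda=O_\delta(1)$. Taking $\kappa=\lambda$ makes every factor of the determinant at least $1/m$ for large $n$. Hence
$$
\Theta_J\le\tfrac12\phi(\lambda)+\tfrac12\rho\alpha\log m+o_n(1). \tag{17}
$$

If also $\lambda\ge\max(8,\rho\alpha T)$, take instead $\kappa=2\beta(\lambda+\iota_n)$, with $\iota_n\downarrow0$ sufficiently slowly. The largest eigenvalue then contributes $o_n(1)$. By (13), (15) and interlacing, every other eigenvalue of $B_J^TB_J$ is at most $4$. Since $-\log(1-4/\lambda)\le8/\lambda$, we obtain
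$$
\Theta_J\le\tfrac12\phi(2\beta\lambda)+4/T+o_n(1). \tag{18}
$$

**Part 3: three ranges of $\alpha$.** Put $\alpha_1=1-(\log\ell)^{-1/3}$, and let $C_0\ge8/\rho$ be a constant chosen below. We omit the uniform $o_n(1)$ terms.

*Range $\alpha\ge\alpha_1$.* Let $x=g_J/\|g_J\|$, extended by zeros, and let $\Gamma=\|g_J\|^2/n$. By (14) for the complement of $J$, the vector $x$ is within $o_\ell(1)$ of $g/\|g\|$. So (15) and (16) give $\|Wx\|^2\le1+o_\ell(1)$.

Consider a unit vector whose component orthogonal to $x$ has length $s$. On it, the quadratic form (13) is at most
$$
(\Gamma+\|Wx\|^2)(1-s^2)+8s+4s^2\ \le\ \Gamma+\|Wx\|^2+\frac{16}{\Gamma-4}.
$$
By (14), $\|B_J\|^2\le\rho\alpha T+\rho m+1+o_\ell(1)$. Now (18) and (12) give $F_J\le-\epsilon/2+o_\ell(1)<0$.

*Range $C_0/\ell\le\alpha\le\alpha_1$.* By (13)–(15), we may apply (18) with $\lambda=\rho\alpha T+\rho m\,\omega(\alpha)+4$. Since $\rho m=\log\ell+O(1)$, this gives
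$$
F_J\le-\tfrac12D(\alpha)+O(1),\qquad D(\alpha)=\log(\alpha\ell)-\omega(\alpha)\log\ell ,
$$
where the $O(1)$ does not depend on $C_0$. We bound $D$ on three intervals.

- On $[C_0/\ell,\ell^{-1/2}]$, we have $D(\alpha)\ge\log C_0-o_\ell(1)$.
- On $[\ell^{-1/2},1/20]$, we have $\omega(\alpha)\le1/4$, so $D(\alpha)\ge\frac14\log\ell$.
- On $[1/20,\alpha_1]$, the inequality $1-\omega(\alpha)\ge(1-\alpha)^2/2$ gives $D(\alpha)\ge\frac12(\log\ell)^{1/3}-\log20$.

Choosing first $C_0=C_0(\rho)$ and then $\ell$ sufficiently large makes $F_J<0$ throughout this range.

*Range $0<\alpha\le C_0/\ell$.* Put $x_1=\rho\alpha T\le3C_0$ and $x_2=6\sqrt{\omega(\alpha)}=o_\ell(1)$. Since $m\sqrt{\omega(\alpha)}=o_\ell(1)$, the bounds (13)–(15) give $\|B_J\|^2\le1+x_1+x_2$.

With $c_0=\log(1+3C_0)/(3C_0)$ we have $\phi(1+x_1)\le(1-c_0)x_1$. Also $\phi'(1+x)\le x$ for $x\ge0$. Therefore
$$
\phi(1+x_1+x_2)\le(1-c_0+o_\ell(1))\,x_1+36\,\omega(\alpha).
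$$
Insert this in (17), and use $\beta=\frac12-o_\ell(1)$ and $(\log m)/T=o_\ell(1)$. For positive constants $c_3,c_4$ depending only on $\rho$,
$$
F_J\le-c_3\alpha\ell+c_4\alpha\log(e/\alpha)\le c_4e^{-c_3\ell/c_4}\le\ell^{-2}.
$$
The middle inequality follows by maximising over $\alpha>0$. This completes the proof of the lemma. ∎

#### 3.2.3 The lower bound

*Proof.* For the Gaussian matrix $A$, let
$$
X=\binom Nk^{-1}\sum_{|K|=k}Z(A_K)\,\mathbf 1_{\mathcal G}(A_K).
$$
By Lemma 8, $\mathbb EX\to1$. Since $\mathbb E\psi(G)=1$, we have $\mathbb E[Z(A_{K'})\mid A_K]=Z(A_{K\cap K'})$. Hence, if $|K\cap K'|=j$,
$$
\mathbb E\big[Z(A_K)\mathbf 1_{\mathcal G}(A_K)\,Z(A_{K'})\mathbf 1_{\mathcal G}(A_{K'})\big]\le\mathbb E\big[Z(A_K)\mathbf 1_{\mathcal G}(A_K)\,Z(A_{K\cap K'})\big]\le\frac{e^{2n/\ell^2}}{\pi_j}.
$$
Averaging over $K$ and $K'$ gives $\mathbb EX^2\le(k+1)e^{2n/\ell^2}$. By Cauchy–Schwarz, for large $n$,
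$$
\mathrm{Prob}(\Lambda\ge\lambda_*-\epsilon)\ge\mathrm{Prob}(X>0)\ge e^{-3n/\ell^2}.
$$

The quantity $\sqrt\Lambda$ is an $n^{-1/2}$-Lipschitz function of the standard normal entries of $\sqrt n\,A$. The upper tail in (F2) therefore forces
$$
\mathbb E\sqrt\Lambda\ge\sqrt{\lambda_*-\epsilon}-\sqrt6/\ell .
$$
The lower tail in (F2) then gives
$$
\mathrm{Prob}\Big(\sqrt\Lambda\le\sqrt{\lambda_*-\epsilon}-4/\ell\Big)\le e^{-n/\ell^2}.
$$
Since $\lambda_*=O(\ell)$, outside this event $\Lambda\ge\lambda_*-\epsilon-O(\ell^{-1/2})$. By (11), this implies $U(k,n,N;A)>\mathcal U^G(\delta,\rho)-3\epsilon$ when $\ell$ is large. Together with Section 3.2.1, this proves Theorem 3. ∎
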